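\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1}}

\title{Strongly Local Hypergraph Clustering from One Seed:\\ Trading Hyperedge Size against Runtime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local hypergraph clustering asks for a set of small conductance, starting from a seed inside an unknown cluster of conductance $\phi$ and volume $k$. For cardinality-based cut functions, Liu, Veldt, Song, Li, and Gleich obtain conductance $O(\sqrt{\bar\delta\phi\log k})$, where $\bar\delta$ depends on the cut function, under an assumption on how their diffusion leaks from the cluster. Reducing to a graph avoids the assumption but gives $O(\sqrt{\zeta\phi})$, where $\zeta$ is the largest hyperedge size. We give a diffusion that needs no such assumption and loses an arbitrarily small power of $\zeta$. For every fixed integer $m\ge1$, from at least half of the cluster's vertices by volume, it finds a set with cut-to-volume ratio $O(\zeta^{1/m}\phi)$ in time $k^{m+O(1)}\poly(\zeta)$. This ratio is the conductance unless the whole hypergraph has volume $k^{m+O(1)}$. We also prove that the trade-off is nearly optimal. For a large approximation factor $\alpha$, the best exponent of $k$ attainable by a local algorithm lies between $\frac23\log_{6\alpha}\zeta-1$ and $\log_{\alpha/40}\zeta+O(1)$.
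\end{abstract}

\section{Introduction}

Two questions arise whenever a cluster is grown from a labeled vertex: (i) how close is the conductance of the result to that of the cluster we hoped to find? and (ii) how much of the data must be read? For graphs, personalized PageRank~\cite{ACL} and evolving sets~\cite{AGPT} answer both for an arbitrary target cluster and a single random seed. For hypergraphs, the known guarantees need a large seed set~\cite{FLY,VBKlocal}, make an additional assumption about the target~\cite{IG,LHM,LVSLG,TMIY}, or pay for replacing each hyperedge by a graph.

Our starting point is the main theorem of Liu, Veldt, Song, Li, and Gleich~\cite[Theorem 4.2]{LVSLG}. Let the target $S^*$ have conductance $\phi$ and volume $k$. They assume that their quadratic diffusion, started at a random seed, leaks at most $c$ times as much from $S^*$ as it does when started on all of $S^*$. They conclude that a sweepcut has conductance
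\begin{equation}\label{eq:old}
O\Big(\sqrt{c\,\bar\delta\,\phi\log k}\Big)
\end{equation}
with probability $1/2$. Here $\bar\delta$ depends on the cut function and can be half the maximum hyperedge size $\zeta$. For graphs, linearity gives $c=1$. For hypergraphs the bound on $c$ is a hypothesis. Moreover, \eqref{eq:old} is proved for the unregularized diffusion, which their strongly local runtime bound does not cover. One can avoid the hypothesis by running~\cite{AGPT} on a clique expansion. That yields $O(\sqrt{\zeta\phi})$, which says nothing once $\phi\ge1/\zeta$.

\emph{We ask how small the dependence on $\zeta$ can be for a polynomial-time local algorithm that has one seed and no assumption on the target.} The answer is any fixed positive power. For each fixed integer $m\ge1$ we obtain conductance
\begin{equation}\label{eq:new}
40\,\zeta^{1/m}\phi \qquad\text{in time}\qquad k^{m+O(1)}\poly(\zeta)
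\end{equation}
with probability $1/2$ over a degree-weighted seed (\S\ref{sec:theory}). Compared with \eqref{eq:old}, the hypothesis, the square root, $\bar\delta$, and $\log k$ are gone. The exponent of $k$ does not depend on $\zeta$. Statement \eqref{eq:new} requires the hypergraph to have volume at least $(12k)^{m+51}$. A smaller hypergraph can be read in full, and a known global algorithm then gives $O(\phi\sqrt{m\log k})$.

The algorithm works in the localized directed cut graph of~\cite{LVSLG}, but its source capacities grow over time (\S\ref{sec:method}). Each hyperedge that is currently cut emits mass at a rate exponential in its age. The analysis does not follow a single diffusion. It runs the diffusion from every unsuccessful seed, normalizes the results to sum to one at each vertex, and proves an inequality for this whole family, one hyperedge at a time. This takes the place of linearity.

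\mypara{Summary of additional contributions.} We show that an approximation factor $\alpha$ requires reading $\Omega(k^{\frac23\log_{6\alpha}\zeta-1})$ vertices (\S\ref{sec:lower}). So the exponent in \eqref{eq:new} is asymptotically within a factor $3/2$ of optimal. We also determine the cost of dropping the hypothesis from \eqref{eq:old}. When $\phi=\zeta^{-1/B}$ for a fixed integer $B\ge2$, the conclusion can be reached in time $k^{O(B)}\poly(\zeta)$, and it needs time $k^{\Omega(B)}$.

\mypara{A motivating example.} Suppose every vertex lies in two hyperedges of size $\zeta$, and every hyperedge that meets $S^*$ has exactly $j$ members in it. Then $\phi=1/j$. If the hypergraph looks like a tree near the seed, nothing distinguishes these $j$ members from the others. Each step of a search then multiplies the explored part of $S^*$ by about $j$ and the work by about $\zeta$. Covering $S^*$ this way costs about $k^{\log_j\zeta}$, which is $k^m$ for $j=\zeta^{1/m}$. Our main theorem says that no hypergraph is much worse than this one.

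\section{Notation and Preliminaries}\label{sec:prelim}

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with no isolated vertices whose hyperedges have size at most $\zeta$. Each $e\in\mathcal E$ has a nonzero splitting function $f_e$ that is symmetric, submodular, and cardinality-based, as in~\cite{LVSLG}. Writing $f_e(j)$ for its value on sets of size $j$, this means that $f_e(0)=0$, that $f_e(j)=f_e(|e|-j)$, and that $f_e$ is concave. Hence $f_e$ is nondecreasing up to $|e|/2$, and $f_e(j)\le f_e(1)\min\{j,|e|-j\}$. We take the values to be integers. Apart from running times, we use this only through $f_e(1)\ge1$.

For $X\subseteq V$ we write $f_e(X)=f_e(|e\cap X|)$ and
\[
\cut(X)=\sum_e f_e(X),\qquad d_u=\sum_{e\ni u}f_e(1),\qquad \vol(X)=\sum_{u\in X}d_u .
\]
The conductance is $\phi(X)=\cut(X)/\min\{\vol(X),\vol(V\setminus X)\}$, and $M=\vol(V)$. A splitting function is \emph{all-or-nothing} if it is constant on $1\le j<|e|$. We put $\chi=1$ if all splitting functions are of this kind, and $\chi=3$ otherwise. For a vector $\sigma$ we write $\sigma(X)=\sum_{u\in X}\sigma_u$.

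\mypara{Local algorithms.} A local algorithm receives a seed and numerical parameters, including $\zeta$ and $\chi$. It may \emph{open} any vertex it has seen. This reveals the incident hyperedges, their splitting functions, and their members with their degrees. It returns a set of vertices it has seen. It is \emph{strongly local} if its runtime is bounded independently of the size of $\mathcal H$.

\section{Method}\label{sec:method}

We first describe three ways to decompose a hyperedge. We then define the diffusion and give a strongly local solver.

\subsection{Hypergraph reductions}

\mypara{Layers.} For $1\le\ell\le|e|/2$, the \emph{layer} $(e,\ell)$ has weight $c_{e,\ell}=f_e(\ell)-f_e(\ell-1)\ge0$. It is \emph{active} for $X$ if $\ell\le|e\cap X|\le|e|-\ell$. The layers of $e$ that are active for $X$ form an initial segment, and their total weight is $f_e(X)$.

\mypara{Gadgets.} Put $c_{e,\ell}=0$ for $\ell>|e|/2$ and $\mu_{e,\delta}=c_{e,\delta}-c_{e,\delta+1}\ge0$. Then
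\begin{equation}\label{eq:decomp}
f_e(j)=\sum_{1\le\delta\le|e|/2}\mu_{e,\delta}\min\{j,|e|-j,\delta\},\qquad \sum_\delta\mu_{e,\delta}=f_e(1).
\end{equation}
Following Veldt, Benson, and Kleinberg~\cite{VBKcuts}, represent each term by two auxiliary nodes $a,a'$. Add an arc $(a,a')$ of capacity $\delta\mu_{e,\delta}$, and arcs $(u,a)$ and $(a',u)$ of capacity $\mu_{e,\delta}$ for each $u\in e$. Call the resulting directed graph $G$. Checking the four placements of $a,a'$ shows that
\begin{equation}\label{eq:gadget}
\cut(X)=\min\{\text{capacity of the arcs of $G$ leaving }\hat X \;:\; \hat X\cap V=X\}.
\end{equation}
The gadgets of $e$ have $O(\zeta^2)$ arcs and total capacity at most $3\zeta f_e(1)$.

\mypara{Bundles.} The analysis uses a third decomposition, which the algorithm never constructs. Beideman, Chandrasekaran, Chekuri, and Xu~\cite{BCCX} showed that functions of our type are within a constant factor of all-or-nothing hypergraph cut functions. We include a proof of the version we need.

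\begin{lemma}\label{lem:bundles}
Each $e$ has a family of subsets $b\subseteq e$, called bundles, with weights $w_b\ge0$, that is invariant under permutations of $e$ and has the following property. The total weight $\tilde f_e(X)$ of the bundles split by $X$ satisfies $\tilde f_e\le f_e\le\chi\tilde f_e$.
\end{lemma}

\begin{proof}
An all-or-nothing hyperedge is its own bundle. Otherwise, by \eqref{eq:decomp}, it suffices to treat $f(j)=\min\{j,r-j,\delta\}$ with $r=|e|$ and an integer $1\le\delta\le r/2$. Let $q=\lceil r/\delta\rceil\ge2$, and spread weight $r/q$ evenly over the $q$-element subsets of $e$. The bundles through any one vertex have total weight $1$. So $\tilde f(j)\le\min\{j,r-j,r/q\}\le f(j)$.

The function $\tilde f$ is symmetric, submodular, and cardinality-based. It is therefore concave and nondecreasing up to $r/2$, and it remains to show $\tilde f(\delta)\ge\delta/3$. Fix a split with sides of sizes $\delta$ and $r-\delta$, and draw a random bundle one vertex at a time. The side opposite the first vertex has at least $\delta\ge r/q$ vertices. The other draws all miss it with probability at most $(1-1/q)^{q-1}\le1/2$. Finally, $r/q\ge r/(r/\delta+1)\ge2\delta/3$.
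\end{proof}

\subsection{Localized aging diffusions}

Add a source $s$ and a sink $t$ to $G$. Each $u\in V$ gets a sink arc $(u,t)$ of capacity $\kappa d_u$ and a source arc $(s,u)$ of capacity $\sigma_u$. We call $\sigma$ the \emph{supply}. The diffusion maintains a flow and a growing set of \emph{frozen} nodes, which starts as the seed. Hyperedges cut by the frozen set add supply to their unfrozen members. A region is frozen when its supply can no longer be routed to the sink along short paths.

The inputs are a seed $v$, a volume bound $k\ge1$, a target ratio $0<\Phi\le1$, an integer $m\ge1$, and an accuracy $0<\eps\le1/2$. The reader may take $\eps=1/2$ throughout. Set
\begin{equation}\label{eq:params}
p=m+1,\qquad \kappa=\frac\Phi4,\qquad \lambda=\frac{4\chi}{\eps p},\qquad \eta=\frac{\kappa}{2\zeta+\lambda}.
\end{equation}
Let $T$ be the least integer with $(1+\eta)^T\ge(2k/\eps^2)^p$, and let $h=\lceil3\zeta T/\kappa\rceil$.

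\mypara{Definition: the emission rule.} Let $A_n\subseteq V$ be the vertices frozen at the start of round $n$. Since these sets increase, each layer is active during an interval of rounds. A layer $(e,\ell)$ that is active for $A_n$, and was first active in round $n_0$, emits
\begin{equation}\label{eq:emit}
\lambda\,\eta\,c_{e,\ell}\,(1+\eta)^{n-n_0}
\end{equation}
units of supply in round $n$. This amount is divided equally among the vertices of $e\setminus A_n$.

\subsection{A strongly local solver}

Algorithm~\ref{alg} alternates between emitting and routing. Routing uses Dinic's blocking flows with a bound on the path length, as in the local flow method of Orecchia and Zhu~\cite{OZ}. The last step is the minimum cut computation of Lang and Rao~\cite{LR}.

\begin{algorithm}[ht]
\caption{\texttt{AgingDiffusion}$(v,k,\Phi,m,\eps)$}\label{alg}
\begin{algorithmic}[1]
\STATE Start with $\sigma=0$, the zero flow, and the frozen set $\hat A=\{v\}$.
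\FOR{$n=0,\dots,T-1$}
\STATE Let $A_n=\hat A\cap V$ and increase $\sigma$ according to \eqref{eq:emit}.
\STATE In the residual graph with $\hat A$ deleted, augment by blocking flows along shortest paths until the distance from $s$ to $t$ exceeds $h+1$.
\STATE Let $L_i$ be the nodes at distance $i$ from $s$ in that graph. Choose $i\in\{1,\dots,h\}$ minimizing the residual capacity from $L_i$ to $L_{i+1}$, and add $L_1\cup\dots\cup L_i$ to $\hat A$.
\ENDFOR
\STATE Let $A_T=\hat A\cap V$. Return the largest minimizer of $\cut(X)-\Phi\vol(X)$ over $X\subseteq A_T$.
\end{algorithmic}
\end{algorithm}

\mypara{Bounding the runtime.} The boundary of the frozen set is nearly saturated by flow, so the existing supply bounds its cut. Consequently the total supply grows only slightly faster than the emission of a single layer. Define
\[
N=\frac{4d_v}{\Phi}\Big(\frac{3k}{\eps^2}\Big)^{m+1+8\chi/\eps}.
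\]

\begin{theorem}\label{thm:runtime}
Algorithm~\ref{alg} opens vertices of total volume at most $N$, and these include $A_T$. Its final supply satisfies
\begin{equation}\label{eq:feasible}
\sigma(X)\le\cut(X)+\tfrac\Phi2\vol(X)\qquad\text{for all }X\subseteq V.
\end{equation}
If $\Phi$ and $\eps$ are rationals with $O(\log N)$ bits, it runs in deterministic time $N^{1+o(1)}\poly(\zeta,1/\Phi)$.
\end{theorem}

Appendix~\ref{app:runtime} contains the proof. Note that $N$ does not involve $\zeta$.

\section{Local conductance approximation}\label{sec:theory}

Fix a target $S^*$ and all inputs other than the seed. We count a seed as successful only if the diffusion exposes a good cluster inside the target itself.

\begin{definition}
A seed $v\in S^*$ is \emph{good} if, in the run from $v$, some nonempty $X\subseteq A_T\cap S^*$ has $\cut(X)\le\Phi\vol(X)$. Otherwise it is \emph{poor}.
\end{definition}

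The following is our main theorem. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $S^*\subseteq V$ with $\vol(S^*)\le k$, the set $P$ of poor seeds satisfies
\[
\vol(P)\le\frac{1+\eps}{(1-\eps)^2}\cdot\frac{\chi\,\zeta^{1/m}\cut(S^*)}{\Phi}.
\]
From every good seed, Algorithm~\ref{alg} returns a nonempty set $S$ with $\cut(S)\le\Phi\vol(S)$ and $\vol(S)\le N$.
\end{theorem}

In the setting of~\cite{LVSLG} it reads as follows.

\begin{corollary}\label{cor:main}
Fix an integer $m\ge1$. Let $k\ge2$, $\vol(S^*)\le\min\{k,M/2\}$, and $\varphi\ge\max\{\phi(S^*),1/k\}$. Draw $v\in S^*$ with probability proportional to its degree. Given $v$, $k$, $\varphi$, and $M$, with probability at least $1/2$ we find a set $S$ with
\begin{enumerate}
\item[(a)] $\phi(S)\le40\,\zeta^{1/m}\varphi$, in time $k^{m+O(1)}\poly(\zeta)$, if $M\ge(12k)^{m+51}$;
\item[(b)] $\phi(S)=O(\sqrt{m\log k})\,\varphi$, in time $k^{O(m)}$, otherwise.
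\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $40\zeta^{1/m}\varphi\ge1$, return $\{v\}$. Otherwise take $\eps=1/2$ and a multiple $\Phi$ of $1/k$ between $36\zeta^{1/m}\varphi$ and $40\zeta^{1/m}\varphi$. Theorem~\ref{thm:main} gives $\vol(P)\le18\zeta^{1/m}\cut(S^*)/\Phi\le\vol(S^*)/2$. Also $N\le4k^2(12k)^{m+49}\le M/2$, so the cut-to-volume ratio of the output is its conductance. Theorem~\ref{thm:runtime} gives the runtime.

(b) Here we read the whole input and use a known result. Chen, Orecchia, and Tani~\cite[Theorem 1]{COT} give a randomized polynomial-time $O(\sqrt{\log|V|})$-approximation for the minimum ratio cut. It allows polynomially bounded nonnegative integer weights and splitting functions of the form $\min\{F_e(X),F_e(e\setminus X)\}$, where $F_e$ is monotone and submodular with $F_e(\emptyset)=0$. Take vertex weights $d_u$ and $F_e(X)=f_e(\min\{|X|,\lfloor|e|/2\rfloor\})$. Pad with isolated vertices of weight zero until there are $M$ vertices, and note that $\log M=O(m\log k)$.
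\end{proof}

The condition $\varphi\ge1/k$ costs nothing when $\cut(S^*)>0$. If $\varphi\le\zeta^{-2/m}$, then (a) gives $O(\sqrt\varphi)$, and in both cases we get \eqref{eq:old} without $c$ or $\bar\delta$. Taking $m=\lceil\log_2\zeta\rceil$ in (a) gives an absolute constant factor. Extending (a) to all $M$ would give a constant-factor approximation for the minimum conductance of a graph.

For all-or-nothing cuts, the choice $\Phi=(1+\eps)(1-\eps)^{-3}\zeta^{1/m}\varphi$ still leaves an $\eps$ fraction of good seeds by volume. So the constant $40$ can be brought arbitrarily close to $1$, at the cost of a smaller success probability and an additive $O(1/\eps)$ in the exponent.

\section{Directly related work}

The closest result is that of Liu et al.~\cite{LVSLG}. It extends conditional PageRank guarantees for all-or-nothing cuts due to Li, He, and Milenkovic~\cite{LHM} and Takai et al.~\cite{TMIY}.\footnote{The arXiv version of~\cite{TMIY} also states a bound for seeds in the interior of the target. It rests on their Proposition 3, that PageRank is at most the stationary probability at every vertex other than the seed. This fails at a neighbor of the seed on a long cycle, so we compare with their conditional result.} Hyper-flow diffusion~\cite{FLY} and its thresholded version~\cite{CDR} handle general submodular splitting functions. They reach $O(\sqrt\phi)$ independently of $\zeta$, and a $p$-norm variant in~\cite{FLY} approaches $O(\phi)$. These bounds deteriorate with the inverse of the fraction of the target covered by the seeds, which is $\vol(S^*)/d_v$ for one seed. The flow method of~\cite{VBKlocal} also needs substantial overlap. Capacity releasing diffusions~\cite{IG,WFHMR} grow mass geometrically from one seed, as we do, but assume that the target is well connected internally. Among global algorithms, Louis and Makarychev~\cite{LM} approximate hypergraph small-set expansion with much tighter control of the output size. Their ratio grows with the inverse of the target's relative size.

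Several ingredients come from elsewhere. Freezing regions that cannot route their supply resembles expander pruning~\cite{SW}. Growing a set through minimum cuts, with exponentially growing boundary, is modeled on the weak inverse mean curvature flow of Huisken and Ilmanen~\cite{HI}. Dividing by a positive solution is the device behind Picone-type inequalities~\cite{AH}; we divide by a sum of solutions of a nonlinear process. The exponent $\log_\alpha\zeta$ is reminiscent of the log-density thresholds in~\cite{CDM}.

\section{A lower bound for all local algorithms}\label{sec:lower}

We now make the motivating example rigorous. The bound counts only opened vertices, so it allows unlimited computation and randomness.

\begin{theorem}\label{thm:lower}
Let $K$ be a $j$-regular graph with $|K|$ nodes and girth at least $g\ge3$, where $3\le j<\zeta$ and $\zeta\ge6$. There are arbitrarily large unweighted all-or-nothing $\zeta$-uniform hypergraphs, with randomly named vertices, that contain a set $S^*$ with $\vol(S^*)=j|K|$ and $\phi(S^*)=1/j$ and have the following property. From any seed in $S^*$, a local algorithm that opens at most
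\[
\frac1{8\zeta}\Big(\frac{\zeta-1}{j-1}\Big)^{(g-1)/2}
\]
vertices returns a set $S$ with $\cut(S)<\vol(S)/3$ with probability at most $1/4$.
\end{theorem}

See Appendix~\ref{app:lower} for the proof.

\begin{corollary}\label{cor:lower}
Consider local algorithms that succeed with probability at least $1/2$ from a random seed in a target of volume $k$.
\begin{enumerate}
\item[(a)] Fix $\alpha\ge3$ and $\zeta\ge6\alpha+2$. For infinitely many $k$, reaching conductance $\alpha\phi(S^*)$ requires opening $\Omega(k^{\frac23\log_{6\alpha}\zeta-1})$ vertices.
\item[(b)] Fix an integer $B\ge2$. There are instances with $k\to\infty$, $\zeta=k^{o(1)}$, $\phi(S^*)=\zeta^{-1/B}$, and $\phi(S^*)\log k\to0$, on which reaching conductance below $1/3$ requires opening $k^{(B-1)/2-o(1)}$ vertices.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $x\ge7$ there is a prime $q\equiv1\pmod4$ in $[x,2x]$~\cite{Breusch}. Choose one for $x=3\alpha$. Lubotzky, Phillips, and Sarnak~\cite{LPS} construct infinitely many $(q+1)$-regular graphs $K$ of girth at least $\frac43\log_q|K|-O(1)$. With $j=q+1$ we have $\alpha/j<1/3$. Theorem~\ref{thm:lower} then gives the exponent $\frac23(\log_q(\zeta-1)-1)\ge\frac23\log_{6\alpha}\zeta-1$.

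(b) Let $j\to\infty$, $\zeta=j^B$, and $g=\lceil\sqrt j\rceil$. Erd\H{o}s and Sachs~\cite{ES} give a $j$-regular graph of girth at least $g$ with at most $4j^g$ nodes. Counting a ball shows that it has at least $(j-1)^{\lfloor(g-1)/2\rfloor}$ nodes. Thus $\zeta=k^{o(1)}$ and $\phi(S^*)\log k=O(\log j/\sqrt j)$. Since $k\le4j^{g+1}$, the bound of Theorem~\ref{thm:lower} is at least $j^{(B-1)(g-1)/2-B}/8\ge k^{(B-1)/2-o(1)}$.
\end{proof}

For $\alpha>40$, Corollary~\ref{cor:main}(a) with $m=\lceil\log_{\alpha/40}\zeta\rceil$ gives the upper bound $\log_{\alpha/40}\zeta+O(1)$ on the exponent. Part (b) shows that no local algorithm running in time $\poly(k,\zeta)$ can guarantee $O(\sqrt{\phi\log k})$ for all targets.

\section{Discussion}

The remaining gap between $2/3$ and $1$ is tied to a classical extremal problem. Regular graphs of degree $q+1$ and girth $\rho\log_q|K|-O(1)$ give the leading constant $\rho/2$ in Corollary~\ref{cor:lower}(a). A recent preprint~\cite{Girth} obtains $\rho=3/2$ for every prime power $q$, which raises $2/3$ to $3/4$. In the other direction, an algorithm with leading constant below ours would improve the constant $\rho\le2$ of the Moore bound for large degrees.

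Our result has costs that the method of~\cite{LVSLG} does not. It concerns a different diffusion, and it makes no new claim about their quadratic objective. The runtime is a polynomial of large degree, whose additive constant we have not optimized, and we have run no experiments. The output may be polynomially larger than the target and need not contain the seed. By Theorem~\ref{thm:main} the opened region does contain a good set of volume at most $k$, but we do not know how to extract one efficiently. It would also be interesting to handle splitting functions that are not cardinality-based, where the approximation in Lemma~\ref{lem:bundles} can fail~\cite{BCCX}.

\appendix

\section{Proof of Theorem~\ref{thm:runtime}}\label{app:runtime}

At any point of the run, let $Z=d_v+\sigma(V)$. Let $U$ consist of $v$ and the vertices whose sink arcs are saturated. A shortest augmenting path never enters $s$ or leaves $t$, so the flow on a source or sink arc never decreases. Hence $U$ only grows, and
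\begin{equation}\label{eq:volU}
\vol(U)\le d_v+\sigma(V)/\kappa\le Z/\kappa .
\end{equation}
Summing a geometric series shows that the emission \eqref{eq:emit} equals
\begin{equation}\label{eq:emit2}
\eta\,\big(\text{total earlier emission of the layer}+\lambda c_{e,\ell}\big).
\end{equation}

\begin{lemma}\label{lem:cut}
We always have $\hat A\cap V\subseteq U$. At the start of round $n$ we have $\cut(A_n)\le2Z$.
\end{lemma}

\begin{proof}
In line 5 the sink is at distance more than $h+1$. So every vertex of $V$ in $L_1\cup\dots\cup L_h$ has a saturated sink arc, which proves the first claim.

An auxiliary node can be reached from $s$ only through a member of its hyperedge. Therefore all residual arcs from $L_i$ to $L_{i+1}$, for $1\le i\le h$, lie in gadgets of hyperedges that meet $U$. These gadgets have total capacity at most $3\zeta\vol(U)$. By \eqref{eq:volU}, the chosen level has residual capacity at most $3\zeta\vol(U)/h\le Z/T$.

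Consider the residual capacity from $\hat A$ to the other nodes of $G$. It starts at $d_v$. Augmentations do not change it, because they avoid $\hat A$. Each execution of line 5 raises it by at most $Z/T$. Since $Z$ never decreases, it is at most $d_v+Z$.

The capacity of the arcs of $G$ leaving $\hat A$ equals this residual capacity plus the net flow from $\hat A$ to the rest of $G$. By flow conservation the net flow is at most $\sigma(V)$. Now \eqref{eq:gadget} gives $\cut(A_n)\le d_v+Z+\sigma(V)=2Z$.
\end{proof}

\mypara{The volume bound.} Let $Z_n$ be the value of $Z$ at the start of round $n$, and $Z_T$ its final value. By \eqref{eq:emit2}, Lemma~\ref{lem:cut}, and Bernoulli's inequality,
\[
Z_{n+1}\le Z_n+\eta\big(Z_n+\lambda\cut(A_n)\big)\le\big(1+\eta(1+2\lambda)\big)Z_n\le(1+\eta)^{1+2\lambda}Z_n .
\]
We have $(1+\eta)^T\le2(2k/\eps^2)^p\le(3k/\eps^2)^p$ and $p(1+2\lambda)=m+1+8\chi/\eps$. So $\vol(U)\le Z_T/\kappa\le N$.

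\mypara{The supply bound.} For $u\ne v$, let $n\le T-1$ be the last round with $u\notin A_n$, and let $\sigma^-_u$ be its supply at the start of that round. Put $\sigma_v^-=\sigma_v=0$. The arc $(s,u)$ was saturated at that moment. Otherwise $u$ would have been in $L_1$ in the previous round and would have been frozen. So the final flow on $(s,u)$ is at least $\sigma_u^-$. Flow conservation and \eqref{eq:gadget} give
\[
\sigma^-(X)\le\cut(X)+\kappa\vol(X)\quad\text{for all }X\subseteq V.
\]
In particular $\sigma^-_u\le2d_u$.

Before round $n$, the vertex $u$ received at least a $1/\zeta$ share of everything emitted by the hyperedges containing it. After round $n$ it receives nothing. By \eqref{eq:emit2},
\[
\sigma_u-\sigma_u^-\le\eta\zeta\sigma_u^-+\eta\lambda\sum_{e\ni u}\frac{f_e(A_n)}{|e\setminus A_n|}\le\eta(2\zeta+\lambda)d_u=\kappa d_u .
\]
Since $2\kappa=\Phi/2$, this proves \eqref{eq:feasible}.

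\mypara{The runtime.} Consider a shortest $s$--$t$ path at the start of a blocking-flow phase. Every vertex of $V$ on it except the last lies in $U$, since otherwise the path could be shortened. So each phase needs only the hyperedges that meet the current $U$. The same holds for lines 3 and 5, by the proof of Lemma~\ref{lem:cut}. It therefore suffices to open $U$. At most $N$ hyperedges meet $U$, and they give $O(\zeta^2N)$ arcs.

There are $T=O(\zeta\Phi^{-1}\log N)$ rounds. Each has at most $h=O(\zeta T/\Phi)$ phases, and a phase takes $O(h\zeta^2N)$ arithmetic operations. All flows and capacities have a common denominator: the product of $\zeta!$, the denominators of $\kappa$ and $\lambda$, and the $T$th power of the denominator of $\eta$. So all numbers have $\poly(\zeta,1/\Phi,\log N)$ bits.

For line 7, take the gadgets of the hyperedges meeting $A_T$. Merge the vertices outside $A_T$ into $t$, and give each $u\in A_T$ a source arc of capacity $\Phi d_u$. By \eqref{eq:gadget}, the minimum cut with the largest source side yields the largest minimizer of $\cut(X)+\Phi\vol(A_T\setminus X)$. Maximum flow with polynomially bounded integer capacities takes deterministic almost-linear time~\cite{Flow}. After scaling by the denominator of $\Phi$, this step takes time $N^{1+o(1)}\poly(\zeta)$. \qed

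\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We summarize a run by one positive vector. Let $n_u$ be the least $n$ with $u\in A_n$, and let $n_u=T$ if $u\notin A_T$. The \emph{profile} of the run is
\[
z_u=(1+\eta)^{-n_u/p}.
\]
It equals $1$ at the seed and is at most $\eps^2/(2k)$ outside $A_T$. Sums over $b$ range over the bundles of all hyperedges (Lemma~\ref{lem:bundles}). We write $\osc_b(y)=\max_{u\in b}y_u-\min_{u\in b}y_u$.

The proof rests on two lemmas. The first says that a bundle on which the profile varies has produced much supply.

\begin{lemma}\label{lem:supply}
For a run with profile $z$ and final supply $\sigma$, there are numbers $\sigma_{b,u}\ge0$, for $u\in b$, such that $\sum_{b\ni u}w_b\sigma_{b,u}\le\sigma_u$ for every $u$, and for every bundle $b$
\begin{align}
\sum_{u\in b}\sigma_{b,u}&=\lambda\Big[\Big(\frac{\max_bz}{\min_bz}\Big)^p-1\Big],\label{eq:total}\\
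\sigma_{b,u}&\ge\frac\lambda\zeta\Big[\Big(\frac{\max_bz}{z_u}\Big)^p-1\Big]\qquad(u\in b).\label{eq:share}
\end{align}
\end{lemma}

The second concerns many profiles at once. The hyperedge size enters only for bundles split by the target.

\begin{lemma}\label{lem:family}
Let $z^i$, $i\in I$, be finitely many positive vectors, with nonnegative numbers $\sigma^i_{b,u}$ satisfying \eqref{eq:total} and \eqref{eq:share}. Put $\Sigma_u=\sum_iz^i_u$. Let $y^i_u=z^i_u/\Sigma_u$ for $u\in S^*$ and $y_u^i=0$ otherwise. Then for every bundle $b$,
\[
\sum_i\osc_b(y^i)\le\frac2{\lambda p}\sum_i\sum_{u\in b}\sigma^i_{b,u}\,y^i_u+\zeta^{1/m}\cdot\mathbf 1[S^*\text{ splits }b].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a good seed, some nonempty set has objective value at most $0$ in line 7, while the empty set has value $0$. So the largest minimizer is nonempty and has value at most $0$. Its volume is at most $N$ by Theorem~\ref{thm:runtime}. It remains to bound $\vol(P)$.

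For $v\in P$, let $z^v$ and $\sigma^v$ come from the run with seed $v$. Add one more index $0$, with the constant vector $z^0\equiv\eps$ and $\sigma^0_{b,u}=0$; this satisfies \eqref{eq:total} and \eqref{eq:share}. Define $y^i$ as in Lemma~\ref{lem:family} for $I=P\cup\{0\}$. Let $X^v_\tau=\{u:y^v_u>\tau\}$, and set
\[
W=\sum_{v\in P}\int_0^\infty\cut(X^v_\tau)\,d\tau,\qquad
D=\sum_{v\in P}\int_0^\infty\vol(X^v_\tau)\,d\tau=\sum_{u\in S^*}d_u\Big(1-\frac\eps{\Sigma_u}\Big).
\]
For $u\in P$ we have $\Sigma_u\ge z^u_u+\eps=1+\eps$. Hence
\begin{equation}\label{eq:D}
D\ge\vol(P)/(1+\eps)\ge|P|/2 .
\end{equation}

\emph{A lower bound on $W$.} Let $v\in P$ and $\tau\ge\eps/(2k)$. Since $\Sigma_u\ge\eps$, the set $X^v_\tau$ lies in $A_T\cap S^*$ for the run from $v$. As $v$ is poor, $\cut(X^v_\tau)\ge\Phi\vol(X^v_\tau)$. Smaller values of $\tau$ contribute at most $\eps/2$ to $\int\vol(X^v_\tau)\,d\tau$, because $\vol(S^*)\le k$. With \eqref{eq:D} we get
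\begin{equation}\label{eq:Wlow}
W\ge\Phi\big(D-\eps|P|/2\big)\ge(1-\eps)\Phi D .
\end{equation}

\emph{An upper bound on $W$.} Integrate \eqref{eq:feasible} over the level sets of each $y^v$, and use \eqref{eq:Wlow} with $\eps\le1/2$:
\[
\sum_{v\in P}\sum_u\sigma^v_u\,y^v_u\le W+\tfrac\Phi2D\le2W .
\]
By Lemma~\ref{lem:bundles}, $\int\cut(X^v_\tau)\,d\tau\le\chi\sum_bw_b\osc_b(y^v)$, and the bundles split by $S^*$ have total weight at most $\cut(S^*)$. Sum Lemma~\ref{lem:family} with weights $w_b$, drop the nonnegative term $\osc_b(y^0)$ on the left, and apply Lemma~\ref{lem:supply}. Since $2\chi/(\lambda p)=\eps/2$, this gives
\[
W\le\frac\eps2\sum_{v\in P}\sum_u\sigma^v_u\,y^v_u+\chi\zeta^{1/m}\cut(S^*)\le\eps W+\chi\zeta^{1/m}\cut(S^*).
\]
Together with \eqref{eq:D} and \eqref{eq:Wlow},
\[
\frac{(1-\eps)^2}{1+\eps}\,\Phi\vol(P)\le(1-\eps)W\le\chi\zeta^{1/m}\cut(S^*).\qedhere
\]
\end{proof}

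\subsection{Proof of Lemma~\ref{lem:supply}}

Let $n_b=\min_{u\in b}n_u$. For $0\le n\le T-1$, the set $A_n$ splits $b$ exactly when $n_b\le n<\max_{u\in b}n_u$. In each such round, let $b$ hand out the amount $\lambda\eta(1+\eta)^{n-n_b}$, divided equally among $b\setminus A_n$. Let $\sigma_{b,u}$ be the total that $u$ receives. Summing the geometric series gives \eqref{eq:total}. The vertex $u$ receives at least a $1/\zeta$ share in the rounds $n_b\le n<n_u$, which gives \eqref{eq:share}.

It remains to compare these amounts with the real supply. Fix a hyperedge $e$ and a round $n$, and let $n'\le n$. A bundle of $e$ that is split by $A_n$ and has $n_b\le n'$ is split by both $A_{n'}$ and $A_n$. Such bundles have total weight at most
\[
\min\{\tilde f_e(A_{n'}),\tilde f_e(A_n)\}\le\min\{f_e(A_{n'}),f_e(A_n)\}.
\]
Active layers form initial segments, so the right side is exactly the weight of the layers of $e$ that are active in both rounds. These are the layers active in round $n$ whose first round satisfies $n_0\le n'$.

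As a function of $n_0\in\{0,\dots,n\}$, the factor $(1+\eta)^{n-n_0}$ is positive and decreasing. It is therefore a nonnegative combination of the indicators $\mathbf 1[n_0\le n']$ for $0\le n'\le n$. It follows that the $w$-weighted amount handed out by the bundles of $e$ in round $n$ is at most the amount emitted by the layers of $e$.

Both amounts are divided equally among $e\setminus A_n$. For layers this is the definition. For bundles it holds because permuting $e\setminus A_n$ preserves the weights, preserves the family of split bundles, and preserves $n_b$ for each split bundle. So the comparison holds at each vertex. Summing over $e$ and $n$ gives $\sum_{b\ni u}w_b\sigma_{b,u}\le\sigma_u$. \qed

\subsection{Proof of Lemma~\ref{lem:family}}

If $b$ misses $S^*$, both sides are zero. Otherwise let $\overline z_i$ and $\underline z_i$ be the maximum and minimum of $z^i$ on $b\cap S^*$, and write $\Gamma=\sum_i\sum_{u\in b}\sigma^i_{b,u}y^i_u$.

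\mypara{Case 1: $b\subseteq S^*$.} Put $\overline\Sigma=\sum_i\overline z_i$, $\underline\Sigma=\sum_i\underline z_i$, and $R=\overline\Sigma/\underline\Sigma\ge1$. For $u\in b$ we have $\underline z_i/\overline\Sigma\le y^i_u\le\overline z_i/\underline\Sigma$. Hence
\[
\sum_i\osc_b(y^i)\le R-\frac1R .
\]
On the other hand, by \eqref{eq:total} and Jensen's inequality with weights $\underline z_i/\underline\Sigma$,
\[
\Gamma\ge\frac\lambda R\sum_i\frac{\underline z_i}{\underline\Sigma}\Big[\Big(\frac{\overline z_i}{\underline z_i}\Big)^p-1\Big]\ge\lambda\,\frac{R^p-1}R\ge\frac{\lambda p}2\cdot\frac{R^2-1}R .
\]
The last step is Bernoulli's inequality with exponent $p/2\ge1$. This proves the claim in this case.

\mypara{Case 2: $S^*$ splits $b$.} Choose $u\in b\cap S^*$ with the smallest $\Sigma_u$, and put $R=\sum_i\overline z_i/\Sigma_u$. Then
\[
\sum_i\osc_b(y^i)=\sum_i\max_by^i\le R .
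\]
The numbers $y^i_u$ sum to $1$, and $R=\sum_iy^i_u\,(\overline z_i/z^i_u)$. Keep only the vertex $u$ in $\Gamma$. By \eqref{eq:share} and Jensen's inequality,
\[
\Gamma\ge\frac\lambda\zeta\sum_iy^i_u\Big[\Big(\frac{\overline z_i}{z^i_u}\Big)^p-1\Big]\ge\frac\lambda\zeta\,(R^p-1).
\]
Apply Young's inequality, with conjugate exponents $p$ and $p/m$, to $R=(R\zeta^{-1/p})\cdot\zeta^{1/p}$:
\[
R\le\frac{R^p}{p\zeta}+\frac mp\,\zeta^{1/m}\le\frac{\Gamma}{\lambda p}+\frac1{p\zeta}+\frac mp\,\zeta^{1/m}\le\frac\Gamma{\lambda p}+\zeta^{1/m}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We show that a successful algorithm must see a cycle, and that cycles are hard to find. The second step follows the random embedding argument used for glued trees in~\cite{Childs}. Let $Q$ be the number of vertices the algorithm may open. We may assume $Q\ge1$, since the seed alone has cut equal to its volume.

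\mypara{The instance.} Attach trees to the nodes of $K$ to obtain an infinite $\zeta$-regular graph $K^+$ whose cycles all lie in $K$. Truncate the trees at any sufficiently large depth greater than $Q+1$. The vertices of $\mathcal H$ are the edges of the truncated graph. Each non-leaf node gives one hyperedge, consisting of its $\zeta$ edges. Name the vertices of $\mathcal H$ by a uniformly random permutation, and present hyperedges as sets of names.

Let $S^*$ be the edge set of $K$. Its $j|K|/2$ vertices have degree $2$, and it splits exactly $|K|$ hyperedges. So $\vol(S^*)=j|K|$ and $\phi(S^*)=1/j$. An algorithm that starts in $S^*$ and opens $Q$ vertices never sees an edge at a leaf.

\mypara{Forests have large cuts.} Let $S$ be a nonempty set of seen edges that contains no cycle. It touches more than $|S|$ nodes, none of which is a leaf. At most $2|S|/\zeta$ of these nodes have all their edges in $S$. Hence $\cut(S)\ge(1-2/\zeta)|S|\ge\vol(S)/3$.

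\mypara{Cycles are hard to find.} Fix the algorithm's random bits. Run it on the hypergraph built in the same way from the infinite $\zeta$-regular tree, starting at a root edge. Give each newly seen edge a fresh random name from the same pool of names. The seen edges form a subtree $\mathcal T$ with at most $2\zeta Q$ nodes.

Independently, choose a covering map $\pi$ from the infinite tree to $K^+$. It sends the root edge to the seed, and at each node it matches the $\zeta-1$ outward edges by a uniformly random bijection. For each fixed $\pi$, the run on the tree and the real run can be coupled to receive identical answers for as long as $\pi$ is injective on the nodes seen. So the probability that the real run sees a cycle is at most the probability that $\pi$ is not injective on $\mathcal T$.

Suppose it is not injective, and take two closest distinct nodes of $\mathcal T$ with the same image. The path between them maps to a cycle, which lies in $K$ and has length at least $g$. So one of the two nodes is at distance at least $(g-1)/2$ from the nearer end of the root edge, and it maps into $K$.

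The path to a fixed node at distance $i$ maps to a random non-backtracking walk. Such a walk never returns to $K$ after leaving it. So the node maps into $K$ with probability $((j-1)/(\zeta-1))^i$. Since $\mathcal T$ is independent of $\pi$, a union bound shows that the real run sees a cycle with probability at most
\[
2\zeta Q\Big(\frac{j-1}{\zeta-1}\Big)^{(g-1)/2}\le\frac14 .
\]
Together with the bound for forests, this proves the theorem. \qed

\end{document}
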